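\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tnull}{T_{\mathrm{null}}}
\newcommand{\Tapp}{T_{\mathrm{app}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Approximate controllability in minimal time of one-dimensional first-order $2\times2$ linear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

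\begin{document}
\maketitle

\begin{abstract}
We consider $2\times 2$ linear hyperbolic systems with Lipschitz speeds of opposite signs, bounded time-independent couplings, one boundary control and no reflection at the other end. Hu and Olive found their minimal null control time. We give an explicit formula for the minimal time of approximate null controllability, and we characterize approximate controllability. Moreover, from the transport time of the uncontrolled component on, every initial state that can be brought arbitrarily close to zero is brought exactly to zero, in the same time, by one fixed feedback. This property extends to strictly hyperbolic systems with a single negative speed, and it can fail with two controls. The main tool is a stable form of the Titchmarsh convolution theorem, which we derive from the Beurling--Malliavin multiplier theorem.
\end{abstract}

\noindent\textbf{AMS Subject Classifications.} 35L40, 93B05, 93D15, 45D05, 30D15

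\section{Introduction and main result}

\subsection{Problem description}

This paper is about the time needed to bring close to zero the solutions of
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y_1+\lambda_1(x)\partial_x y_1=a(x)y_1+b(x)y_2,\\
\partial_t y_2+\lambda_2(x)\partial_x y_2=c(x)y_1+d(x)y_2,\\
y_1(t,1)=u(t),\quad y_2(t,0)=0,\quad y(0,x)=y^0(x),
\end{dcases}
\qquad t>0,\ x\in(0,1).
\end{equation}
Here $y=(y_1,y_2)$ is the state and $u$ is the control. Our standing assumptions are those of Hu and Olive \cite{HO21b}: the coefficients are real and
\[
\lambda_1,\lambda_2\in C^{0,1}([0,1]),\qquad \lambda_1<0<\lambda_2\ \text{ on }[0,1],\qquad a,b,c,d\in L^\infty(0,1).
\]
Set $H=L^2(0,1)^2$. For $y^0\in H$ and $u\in L^2(0,T)$ there is a unique solution along the characteristics, $y\in C^0([0,T];H)$. This is also true for a feedback
\begin{equation}\label{feedback}
u(t)=\int_0^1 f(\xi)\cdot y(t,\xi)\,d\xi,\qquad f\in L^\infty(0,1)^2.
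\end{equation}

\begin{definition}
For $T>0$, we consider three subspaces $\mathcal S_T(f)\subset\mathcal N_T\subset\mathcal A_T$ of initial states:
\begin{itemize}
\item $y^0\in\mathcal S_T(f)$ if the feedback \eqref{feedback} gives $y(T,\cdot)=0$;
\item $y^0\in\mathcal N_T$ if some $u\in L^2(0,T)$ gives $y(T,\cdot)=0$;
\item $y^0\in\mathcal A_T$ if $\inf_{u\in L^2(0,T)}\|y(T,\cdot)\|_H=0$.
\end{itemize}
The system is \textbf{finite-time stabilizable with settling time $T$} if $\mathcal S_T(f)=H$ for some $f$, \textbf{null controllable in time $T$} if $\mathcal N_T=H$, and \textbf{approximately null controllable in time $T$} if $\mathcal A_T=H$. It is \textbf{approximately controllable in time $T$} if, for every $y^0$, the attainable states $y(T,\cdot)$ are dense in $H$.
\end{definition}

No bound is imposed on the controls in the definition of $\mathcal A_T$. We shall use the travel times
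\[
\phi_i(x)=\int_0^x\frac{d\xi}{|\lambda_i(\xi)|},\qquad T_i=\phi_i(1),\qquad \psi=\phi_1+\phi_2 .
\]

\subsection{Literature}

Russell \cite{Rus78} proved that one-dimensional hyperbolic systems are null controllable in a time which, for \eqref{syst}, is $T_1+T_2$, and he asked for the minimal time. Weck \cite{Wec82} found it in the absence of internal coupling. Coron and Nguyen \cite{CN19,CN21} lowered Russell's bound for a generic class of boundary couplings, and the minimal time for exact controllability was determined in \cite{HO21a}. Finite-time stabilization by backstepping goes back to \cite{CVKB13} for two equations; see \cite{HVDMK19} for general systems.

The closest work to ours is \cite{HO21b}. It determines the minimal time for the null controllability and the finite-time stabilization of \eqref{syst}, by backstepping and the Titchmarsh convolution theorem. Later papers deal with more equations. They give the range of the minimal null control time \cite{HO22}, its value for constant coefficients and a single negative or positive speed \cite{HOconst}, and further cases in which it can be computed \cite{HOmeth,HOX}. A survey is \cite{HOsurvey}.

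These results concern states that are reached exactly. For approximate controllability, frequency-domain criteria are given in \cite{CFMS} for systems that reduce to difference equations. To our knowledge, the minimal time for the approximate problems was not known for \eqref{syst}. The lower bound of \cite{HO21b} does not provide it. That bound comes from the injectivity of a compact convolution operator, which does not exclude that larger and larger controls produce smaller and smaller final states. We shall see that this does happen for some coefficients, and we determine for which ones.

\subsection{Main result and comments}

As in \cite{HO21b}, the coupling enters through a single number.

\begin{definition}
Let $x_\Lambda\in(0,1)$ be given by $\psi(x_\Lambda)=T_2$. We denote by $x_c$ the largest $x\in[0,x_\Lambda]$ such that $c=0$ a.e.\ in $(0,x)$.
\end{definition}

The main theorem of \cite{HO21b} says that null controllability in time $T$ and finite-time stabilizability with settling time $T$ are both equivalent to
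\[
T\ge\Tnull:=\max\{T_2,\ T_1+T_2-\psi(x_c)\}.
\]
(The second entry is at least $T_1$, because $\psi(x_c)\le T_2$.) We prove the following.

\begin{theorem}\label{main}
Under the standing assumptions, the following holds.
\begin{enumerate}[(i)]
\item The system \eqref{syst} is approximately null controllable in time $T$ if, and only if,
\begin{equation}\label{Tapp}
T\ge\Tapp:=\max\left\{\int_0^{x_c}\Big(\frac1{-\lambda_1}+\frac1{\lambda_2}\Big)d\xi,\quad \int_{x_c}^1\Big(\frac1{-\lambda_1}+\frac1{\lambda_2}\Big)d\xi\right\}.
\end{equation}
\item There is $f\in L^\infty(0,1)^2$, independent of $T$, such that
\[
\mathcal A_T=\mathcal N_T=\mathcal S_T(f)\qquad\text{for every }T\ge T_2 .
\]
\item The system \eqref{syst} is approximately controllable in time $T$ if, and only if, $x_c=0$ and $T\ge T_1+T_2$.
\end{enumerate}
\end{theorem}

\begin{remark}
We have $\Tnull=\max\{T_2,\Tapp\}$, and the necessity of $T\geq T_2$ for null controllability is elementary \cite[Section 3.2]{HO21b}. Together with this fact, items (i) and (ii) give back the theorem of Hu and Olive, and they strengthen both of its halves.
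\begin{itemize}
\item Its difficult lower bound, $T\ge T_1+T_2-\psi(x_c)$, already follows from approximate null controllability.
\item The backstepping feedback, which is the $f$ of item (ii), is optimal for each initial state separately. If it has not brought $y^0$ to zero at a time $T\ge T_2$, then $\|y(T,\cdot)\|_H$ has a positive lower bound valid for all controls.
\end{itemize}
The proof also describes the space in (ii). It has infinite codimension when $T_2\le T<\Tnull$.
\end{remark}

\begin{remark}
We have $\Tapp=\Tnull$, unless $T_1<\psi(x_c)<T_2$. In particular, when $T_1\ge T_2$, approximate null controllability, null controllability and finite-time stabilizability in time $T$ are equivalent. When $T_1<\psi(x_c)<T_2$, we have $\Tapp<T_2=\Tnull$. Hence the restriction $T\ge T_2$ cannot be removed from (ii).
\end{remark}

\begin{example}
Let $\lambda_1=-3$ and $\lambda_2=1$. For $c(x)=e^{-1/x}$ we find $\Tapp=\Tnull=4/3$, and for $c=0$ we find $\Tapp=\Tnull=1$. For $c=\mathbf 1_{(1/2,1)}$ we find $\Tapp=2/3$ and $\Tnull=1$. In the last case the state can be made arbitrarily small before the second component has had time to cross the interval.
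\end{example}

Section \ref{sec:red} recalls the backstepping reduction. Section \ref{sec:conv} contains the main new argument, a theorem on convolutions. We apply it to the canonical system in Section \ref{sec:can} and deduce Theorem \ref{main} in Section \ref{sec:main}. Section \ref{sec:ext} treats more equations and more controls.

\section{Reduction to a canonical form}\label{sec:red}

In view of Section \ref{sec:ext}, we write the canonical system for $n\ge2$ equations:
\begin{equation}\label{can}
\begin{dcases}
\partial_t\hat y_1+\lambda_1(x)\partial_x\hat y_1=0,\qquad \hat y_1(t,1)=\hat u(t),\\
\partial_t\hat y_i+\lambda_i(x)\partial_x\hat y_i=g_i(x)\hat y_1(t,0),\qquad \hat y_i(t,0)=q_i\hat y_1(t,0)\qquad(2\le i\le n),\\
\hat y(0,x)=\hat y^0(x).
\end{dcases}
\end{equation}
Here $g_i\in L^\infty(0,1)$, $q_i\in\R$, and the speeds are Lipschitz with
\begin{equation}\label{speeds}
\lambda_1<0<\lambda_2<\dots<\lambda_n\quad\text{on }[0,1].
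\end{equation}
The notions of controllability, $\phi_i$ and $T_i$ are defined as before. Note that $T_2>\dots>T_n$.

For a finite measure or an integrable function $\kappa$ on $[0,\tau]$, we write $\ell(\kappa)=\min\supp\kappa$, with $\ell(\kappa)=\tau$ if $\kappa=0$. The next statement is proved in \cite[Sections 2 and 4]{HO21b}, using the kernels of \cite{CVKB13}.

\begin{theorem}[Hu--Olive]\label{back}
There are an isomorphism $\mathcal L$ of $H$, functions $g_2\in L^\infty(0,1)$ and $f\in L^\infty(0,1)^2$, and a constant $e_0>0$ with the following properties. A function $y$ solves \eqref{syst} with control $u$ if, and only if, $\hat y(t,\cdot)=\mathcal Ly(t,\cdot)$ solves \eqref{can} with $n=2$, $q_2=0$ and
\begin{equation}\label{uhat}
\hat u(t)=e_0\Big(u(t)-\int_0^1f(\xi)\cdot y(t,\xi)\,d\xi\Big).
\end{equation}
Moreover,
\begin{equation}\label{ident}
\phi_2(\ell(g_2))=\psi(x_c).
\end{equation}
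\end{theorem}

\section{A stable Titchmarsh convolution theorem}\label{sec:conv}

This section is independent of the control problem. Functions may be complex-valued, and $x,y$ denote the real and imaginary parts of a complex variable $s$. For a finite measure $\kappa$ on $[0,\tau]$, the formula
\[
(\kappa*\alpha)(t)=\int_{[0,t]}\alpha(t-r)\,d\kappa(r)
\]
defines a bounded operator on $L^2(0,\tau)$. Our aim is the following result.

\begin{theorem}\label{stable}
Let $\kappa$ be a finite measure on $[0,\tau]$ and let $J\subset(0,\tau-\ell(\kappa))$ be an open interval. Let $\alpha_k,\alpha\in L^2(0,\tau)$ satisfy
\[
\alpha_k=0\ \text{ a.e.\ in }J\ \text{ for all }k,\qquad \kappa*\alpha_k\longrightarrow\kappa*\alpha\ \text{ in }L^2(0,\tau).
\]
Then $\alpha=0$ a.e.\ in $J$.
\end{theorem}

The case $\alpha_k=0$ is the theorem of Titchmarsh \cite{Tit26}. The point here is that $(\alpha_k)$ may be unbounded. We shall convolve once more, so as to replace $\kappa$ by a kernel with small support.

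\begin{proposition}\label{small}
Assume that $\ell(\kappa)=0$ and let $0<\varepsilon<\tau$. There are $\zeta\in C^0([0,\tau])$ and a nonzero $\rho\in C^0(\R)$, supported in $[0,\varepsilon]$, such that $\kappa*\zeta=\rho$ on $[0,\tau]$.
\end{proposition}

The idea of localizing convolution quotients by means of denominators with small support is that of Boehme's regular operators \cite{Boe73}, where such denominators are assumed to exist. Here we have to construct one, on a bounded interval, for an arbitrary $\kappa$.

\subsection{Two classical tools}

We refer to \cite{Gar07} for bounded holomorphic functions in $\C_+=\{x>0\}$ and to \cite{Lev96} for entire functions. For a positive measure or function $\nu$ on $\R$, set
\[
P[\nu](s)=x\int_\R\frac{d\nu(t)}{|s-it|^2},\qquad s\in\C_+ .
\]
This is $\pi$ times the Poisson integral of $\nu$.

Let $\kappa$ have total variation at most $1$ and $\ell(\kappa)=0$. Its Laplace transform $K(s)=\int e^{-st}d\kappa(t)$ is entire, nonzero, and bounded by $1$ in $\C_+$. Let $s_k=x_k+iy_k$ be its zeros in $\C_+$, repeated according to multiplicity. The Riesz factorization and the Herglotz representation give a positive measure $\nu_0$ such that, in $\C_+$,
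\begin{equation}\label{fact}
-\log|K(s)|=P[\nu_0](s)+\sum_k\log\left|\frac{s+\bar s_k}{s-s_k}\right|,
\qquad
\int_\R\frac{d\nu_0(t)}{1+t^2}+\sum_k\frac{x_k}{1+|s_k|^2}<\infty .
\end{equation}
The general representation contains a further term $\beta x$ with $\beta\ge0$. It is absent here: if $\beta>0$, the bound $|K(s)|\le e^{-\beta x}$ and the Paley--Wiener theorem, applied to $K(s)/(1+s)$, would give $\ell(\kappa)\ge\beta$.

The second tool is the multiplier theorem, in its two usual forms; see \cite{BM62}, and also \cite[Chapters X--XI]{Koo92} and \cite{MNH06}.

\begin{theorem}[Beurling--Malliavin]\label{BM}
Let $W:\R\to[1,\infty)$ satisfy $\int_\R\frac{\log W(y)}{1+y^2}dy<\infty$. Assume either that $\log W$ is Lipschitz on $\R$, or that $W(y)=\max\{1,|G(iy)|\}$ for an entire function $G$ of exponential type. Then there are nonzero entire functions $F$ of arbitrarily small exponential type such that $W(y)F(iy)$ is bounded on $\R$.
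\end{theorem}

\subsection{Proof of Proposition \ref{small}}

We look for the Laplace transform $F$ of $\rho$, and we obtain $\zeta$ by inverting $F/K$ along a Lipschitz curve. The zeros of $K$ are split into two families. Those of the first family lie to the left of the curve. Those of the second are sparse enough to be zeros of $F$. We may assume that $\kappa$ has total variation $1$.

\medskip\noindent
\textbf{1) A partition of the line.}
We use a stopping time of Calder\'on--Zygmund type. Put $t_k=|s_k|$ if $y_k\ge0$ and $t_k=-|s_k|$ otherwise. Then $|t_k-y_k|\le x_k$, so that $|s_k-it_k|\le\sqrt2\,x_k$. Define
\[
\eta=\frac{16\pi}{\varepsilon},\qquad \nu=dt+\nu_0+(1+4\eta)\sum_kx_k\delta_{t_k}.
\]
By \eqref{fact}, $\int(1+t^2)^{-1}d\nu<\infty$. By dominated convergence, $\nu([-R,R])=o(R^2)$ as $R\to\infty$.

Call a dyadic interval $I=[j2^l,(j+1)2^l)$, with integers $j$ and $l\ge0$, \emph{heavy} if $\nu(I)\ge|I|^2$. All those of length $1$ are heavy, and each point lies in only finitely many heavy intervals. The maximal heavy intervals therefore form a partition $\mathcal I$ of $\R$. Their dyadic parents are not heavy, whence
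\begin{equation}\label{CZ}
|I|^2\le\nu(I)<4|I|^2,\qquad I\in\mathcal I .
\end{equation}
Two intervals of $\mathcal I$ have $0$ as an endpoint. Let $\mathcal I'$ be the set of the others. For $I\in\mathcal I'$ and $t\in I$, the number $d_I=\dist(0,I)$ satisfies $1\le|I|\le d_I\le|t|\le2d_I$. Consequently,
\begin{equation}\label{short}
\sum_{I\in\mathcal I'}\frac{|I|^2}{d_I^2}\le5\int_\R\frac{d\nu(t)}{1+t^2}<\infty .
\end{equation}
Given $k$, let $I\in\mathcal I$ contain $t_k$. We call the zero $s_k$ \emph{low} if $x_k\le|I|$, and \emph{high} otherwise.

\medskip\noindent
\textbf{2) The curve.}
Set
\[
\omega(y)=\sup_{I\in\mathcal I}\big(4|I|-\dist(y,I)\big)^+ .
\]
The term indexed by $I$ is $1$-Lipschitz and has integral $20|I|^2$. By \eqref{short}, it is supported in $\{|y|\ge d_I/2\}$ for all but finitely many $I$. Hence $\omega$ is finite and $1$-Lipschitz and, by \eqref{short} again,
\[
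\int_\R\frac{\omega(y)}{1+y^2}\,dy<\infty .
\]
Also, $\omega\ge4|I|$ on each $I\in\mathcal I$. Let $\Omega=P[\omega]$ and $D=\{x\ge\omega(y)\}$, and let $\Gamma$ be the curve $x=\omega(y)$, oriented upwards.

If $0<x\le\omega(y)$ and $|t-y|\le x/2$, then $\omega(t)\ge x/2$ and $|s-it|^2\le5x^2/4$. Integrating over these $t$ gives
\begin{equation}\label{under}
\Omega(s)\ge x/3\qquad\text{for }0<x\le\omega(y).
\end{equation}

\medskip\noindent
\textbf{3) The low zeros.}
Let $B$ be the Blaschke product of $\C_+$ formed with the high zeros. We claim that $D$ contains no low zero and that
\begin{equation}\label{lower}
|B(s)/K(s)|\le e^{32\,\Omega(s)},\qquad s\in D .
\end{equation}
Fix $s\in D$. For $t\in I\in\mathcal I$ we have $x+|y-t|\ge4|I|$, and thus
\begin{equation}\label{far}
|s-it|\ge2\sqrt2\,|I| .
\end{equation}
If $s_k$ is low and $t_k\in I$, then $|s_k-it_k|\le\sqrt2|I|\le|s-it_k|/2$. Therefore $|s-s_k|\ge|s-it_k|/2>0$, and
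\[
\log\left|\frac{s+\bar s_k}{s-s_k}\right|=\frac12\log\Big(1+\frac{4xx_k}{|s-s_k|^2}\Big)\le\frac{8xx_k}{|s-it_k|^2}.
\]
With \eqref{fact}, this gives $\log|B/K|\le8P[\nu]$ in $D$. Next, \eqref{far} shows that $|s-it'|\le2|s-it|$ for $t,t'\in I$. Using \eqref{CZ}, we get
\[
\int_I\frac{d\nu(t)}{|s-it|^2}\le\frac{4\nu(I)}{|I|}\int_I\frac{dt'}{|s-it'|^2}\le4\int_I\frac{\omega(t')\,dt'}{|s-it'|^2}.
\]
Summing over $I$ gives $P[\nu]\le4\Omega$ in $D$, and \eqref{lower} follows.

\medskip\noindent
\textbf{4) The high zeros.}
We construct a nonzero entire function $G$, of exponential type at most $\varepsilon/4$, which vanishes at the high zeros (with multiplicity) and satisfies
\begin{equation}\label{cart}
\int_\R\frac{\log^+|G(iy)|}{1+y^2}\,dy<\infty .
\end{equation}
We do so by moving zeros of a power of the sine function, in the spirit of the ``little multiplier theorem'' \cite[Chapter X]{Koo92}. Since $K$ is entire, only finitely many $t_k$ lie in the two intervals of $\mathcal I\setminus\mathcal I'$. A polynomial factor takes care of these zeros, so we ignore them.

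Let $I\in\mathcal I'$, and let $N_I$ be the number of high zeros with $t_k\in I$. Then $4\eta N_I|I|\le\nu(I)<4|I|^2$, so $N_I<|I|/\eta$. Thus $I$ contains at least $N_I$ points of $\eta\Z$. We can therefore assign to the high zeros distinct points $\mu_k\in\eta\Z\setminus\{0\}$, with $\mu_k$ in the same interval as $t_k$. They satisfy $|\mu_k-t_k|\le x_k$ and $|s_k|/2\le|\mu_k|\le2|s_k|$. Since $t_k^2+s_k^2=2x_ks_k$, we obtain
\[
|\mu_k^2+s_k^2|\le|\mu_k^2-t_k^2|+2x_k|s_k|\le5x_k|s_k| .
\]
For $m\in\Z\setminus\{0\}$, put $\gamma_m=(\mu_k^2+s_k^2)/(\mu_k^2s_k)$ if $m\eta=\mu_k$ for some $k$, and $\gamma_m=0$ otherwise. In the first case $|\gamma_m|\le20x_k/|s_k|^2$ and $|s_k|\ge1$. Hence $\sum|\gamma_m|<\infty$ by \eqref{fact}. Define
\[
G(s)=\prod_{m\ne0}\left[\Big(1+\frac{s^2}{m^2\eta^2}\Big)^2-\gamma_m^2s^2\right].
\]
The product converges locally uniformly, $G(0)=1$, and the factor with $m\eta=\mu_k$ vanishes at $s_k$. By the product formula for $\sinh$,
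\[
|G(s)|\le\prod_{m\ne0}\Big(1+\frac{|s|^2}{m^2\eta^2}\Big)^2\prod_{m\neq0}\big(1+|\gamma_m||s|\big)^2\le e^{4\pi|s|/\eta+o(|s|)} .
\]
So $G$ has type at most $4\pi/\eta=\varepsilon/4$. On the imaginary axis we use
\[
\prod_{m\ne0}\Big(1-\frac{y^2}{m^2\eta^2}\Big)^2=\Big(\frac{\sin(\pi y/\eta)}{\pi y/\eta}\Big)^4\le1
\]
to get, for $y\notin\eta\Z$,
\[
\log^+|G(iy)|\le\sum_{m\ne0}\log\Big(1+\frac{|\gamma_m|^2y^2}{(1-y^2/(m\eta)^2)^2}\Big).
\]
We integrate each term against $dy/y^2$ and substitute $v=1/y$. By Boole's identity, the map $v\mapsto v-1/((m\eta)^2v)$ preserves the Lebesgue measure of $\R$. The integral of the $m$-th term is thus
\[
\int_\R\log\Big(1+\frac{|\gamma_m|^2}{(v-1/((m\eta)^2v))^2}\Big)dv=\int_\R\log\Big(1+\frac{|\gamma_m|^2}{w^2}\Big)dw=2\pi|\gamma_m| .
\]
This proves \eqref{cart}.

\medskip\noindent
\textbf{5) The function $\rho$.}
Let $N=32+3\tau$. Theorem \ref{BM}, used once in each form, gives nonzero entire functions $F_1,F_2$ of type at most $\varepsilon/8$ such that
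\[
|G(iy)F_1(iy)|\le1,\qquad|F_2(iy)|\le\frac{e^{-\pi N\omega(y)}}{1+y^2}.
\]
Set $F(s)=e^{-\varepsilon s/2}G(s)F_1(s)F_2(s)$. The function $GF_1F_2$ has type at most $\varepsilon/2$. By the Paley--Wiener theorem,
\[
\rho(t)=\frac1{2\pi i}\int_{i\R}e^{st}F(s)\,ds
\]
is a nonzero continuous function supported in $[0,\varepsilon]$. By the Phragm\'en--Lindel\"of principle, $(1+s)^2F$ is bounded in $\C_+$. It vanishes at the high zeros, so $(1+s)^2F/B$ is also bounded and holomorphic in $\C_+$. The boundary values of this last function have modulus at most $e^{-\pi N\omega}$. The Poisson--Jensen inequality then gives
\[
|F(s)|\le|B(s)|\,e^{-N\Omega(s)}|1+s|^{-2},\qquad s\in\C_+ .
\]
The quotient $F/K$ is holomorphic near $D$. Using \eqref{under} and \eqref{lower}, we find
\begin{align}
|F(s)/K(s)|&\le|1+s|^{-2}&&\text{in }D,\label{e1}\\
|F(s)/K(s)|&\le e^{-\tau x}|1+s|^{-2}&&\text{on }\Gamma,\label{e2}\\
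|F(s)|&\le e^{-\tau x}|1+s|^{-2}&&\text{for }0\le x\le\omega(y).\label{e3}
\end{align}

\medskip\noindent
\textbf{6) The function $\zeta$.}
For $t\le\tau$, define
\[
\zeta(t)=\frac1{2\pi i}\int_\Gamma e^{st}\,\frac{F(s)}{K(s)}\,ds .
\]
By \eqref{e2} the integrand is bounded by $(1+y^2)^{-1}$, and $|ds|\le\sqrt2\,dy$ on $\Gamma$. Hence $\zeta$ is bounded and continuous on $(-\infty,\tau]$.

If $t\le0$, the integrand is bounded by $|1+s|^{-2}$ in all of $D$, by \eqref{e1}. Apply Cauchy's theorem in $D\cap\{|y|\le R,\ x\le R'\}$ and let $R'\to\infty$. The vertical side disappears, and the horizontal sides contribute $O(1/R)$. Letting $R\to\infty$, we get $\zeta(t)=0$.

For $0\le t\le\tau$, Fubini's theorem now gives
\[
(\kappa*\zeta)(t)=\int_{[0,\tau]}\zeta(t-r)\,d\kappa(r)=\frac1{2\pi i}\int_\Gamma e^{st}F(s)\,ds .
\]
By \eqref{e3}, the last integrand is bounded by $|1+s|^{-2}$ between $i\R$ and $\Gamma$. We can thus move the contour to $i\R$, and we obtain $(\kappa*\zeta)(t)=\rho(t)$.\qed

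\subsection{Proof of Theorem \ref{stable}}

From one kernel $\rho$ we produce many others by dividing out the zeros of its Laplace transform. This device is classical in the theory of mean-periodic functions, and the next lemma is akin to Young's theorem on biorthogonal systems \cite{You81}. We include a proof. Write $e_{z,j}(t)=t^je^{zt}\mathbf 1_{t>0}$.

\begin{lemma}\label{complete}
Let $\rho\in C^0(\R)$ be nonzero with compact support, let $[\varepsilon_0,\varepsilon_1]$ be the convex hull of its support, and let $R$ be its Laplace transform. Consider the functions $\rho*e_{z,j}$, where $j\ge0$ and $z\in\C$ is a zero of $R$ of multiplicity greater than $j$. They are supported in $[\varepsilon_0,\varepsilon_1]$ and span a dense subspace of $L^2(\varepsilon_0,\varepsilon_1)$.
\end{lemma}

\begin{proof}
We may assume that $[\varepsilon_0,\varepsilon_1]=[0,h]$ and $\|\rho\|_{L^1}=1$. For $t\ge h$ we have $(\rho*e_{z,j})(t)=\partial_z^j(e^{zt}R(z))=0$. This proves the claim on the supports.

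Let $\beta\in L^2(0,h)$ satisfy $\int_0^h\beta\,(\rho*e_{z,j})\,dt=0$ for all these pairs $(z,j)$. Define entire functions of exponential type by
\[
E_\pm(z)=\iint_{\{(t,r)\in(0,h)^2\,:\ \pm(t-r)>0\}}\beta(t)\rho(r)e^{z(t-r)}\,dt\,dr .
\]
Since $E_+^{(j)}(z)=\int_0^h\beta\,(\rho*e_{z,j})\,dt$, the quotient $E_+/R$ is entire. Moreover, $E_+(z)+E_-(z)=R(z)\int_0^h\beta(t)e^{zt}dt$. Hence $S_0=E_-/R$ and $S_1=e^{-hz}E_+/R$ are entire, and
\begin{equation}\label{split}
\int_0^h\beta(t)e^{zt}\,dt=S_0(z)+e^{hz}S_1(z).
\end{equation}

We claim that $S_0$ and $S_1$ have exponential type zero. As entire quotients of functions of exponential type, they are of exponential type (Lindel\"of's theorem). In $\re z>0$, the numerators $E_-$ and $e^{-hz}E_+$ are bounded and divisible by the Blaschke product of $R$. Formula \eqref{fact} for $R$ therefore gives $\log|S_0|,\log|S_1|\le C+P[\nu_0]$. By dominated convergence, this is $o(|z|)$ along every ray of the open half-plane. In $\re z<0$ we write
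\[
S_0=\frac{e^{hz}E_-}{e^{hz}R},\qquad S_1=\frac{E_+}{e^{hz}R}.
\]
These numerators are bounded there. The denominator is the Laplace transform, at the point $-z$, of $\rho(h-\cdot)$, whose support starts at $0$. So the same argument applies. The indicator functions of $S_0$ and $S_1$ are thus nonpositive off the imaginary axis, hence everywhere by continuity. The claim follows.

Multiply \eqref{split} by $e^{-wz}$, with $w>h$, and integrate over $z\in(0,\infty)$:
\[
\int_0^h\frac{\beta(t)}{w-t}\,dt=\sum_{l\ge0}\frac{S_0^{(l)}(0)}{w^{l+1}}+\sum_{l\ge0}\frac{S_1^{(l)}(0)}{(w-h)^{l+1}} .
\]
By the claim, the right-hand side is holomorphic in $\C\setminus\{0,h\}$. The identity extends to $\C\setminus[0,h]$, so the Cauchy integral on the left has no jump across $(0,h)$. This jump is $-2\pi i\beta$ almost everywhere. Hence $\beta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stable}]
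Translating $\kappa$ and replacing $\tau$ by $\tau-\ell(\kappa)$, we may assume that $\ell(\kappa)=0$. Write $J=(p,q)$ and let $0<\varepsilon<(q-p)/2$. Take $\zeta,\rho$ from Proposition \ref{small}, and let $\tilde\rho=\rho*e_{z,j}$ be any of the functions of Lemma \ref{complete}. By the Cauchy--Schwarz inequality,
\[
\tilde\rho*\alpha_k=(e_{z,j}*\zeta)*(\kappa*\alpha_k)\longrightarrow(e_{z,j}*\zeta)*(\kappa*\alpha)=\tilde\rho*\alpha
\]
uniformly on $[0,\tau]$. Let $t\in(p+\varepsilon,q)$. Since $\supp\tilde\rho\subset[\varepsilon_0,\varepsilon_1]\subset[0,\varepsilon]$, we have $(\tilde\rho*\alpha_k)(t)=0$. In the limit,
\[
\int_{\varepsilon_0}^{\varepsilon_1}\tilde\rho(r)\alpha(t-r)\,dr=0 .
\]
Lemma \ref{complete} gives $\alpha=0$ a.e.\ in $(t-\varepsilon_1,t-\varepsilon_0)$. As $t$ varies, these intervals cover $(p+\varepsilon,q-\varepsilon)$. It remains to let $\varepsilon\to0$.
\end{proof}

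We also record the classical consequence of the case $\alpha_k=0$.

\begin{corollary}\label{dense}
If $\ell(\kappa)=0$ and $0<\tau'\le\tau$, then $\alpha\mapsto\kappa*\alpha$ is injective and has dense range in $L^2(0,\tau')$.
\end{corollary}

\begin{proof}
Injectivity is Theorem \ref{stable} with $\alpha_k=0$. The reflection $t\mapsto\tau'-t$ turns the adjoint operator into convolution with $\bar\kappa$, which is injective too.
\end{proof}

\section{Study of the canonical system}\label{sec:can}

For $2\le i\le n$, we introduce the following measure on $[0,T_i]$ and two numbers:
\[
\kappa_i=q_i\delta_0+g_i(\phi_i^{-1}(\theta))\,d\theta,\qquad \ell_i=\ell(\kappa_i),\qquad r_i=T_i-\ell_i .
\]
Thus $\ell_i=0$ if $q_i\ne0$, and $\ell_i=\phi_i(\ell(g_i))$ otherwise. Set $r=\max_{i\ge2}r_i$ and $r'=\max_{i\ge3}r_i$. When $n=2$, we agree that $r'=T_3=0$.

\begin{theorem}\label{thmcan}
Let $T>0$.
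\begin{enumerate}[(i)]
\item The system \eqref{can} is approximately null controllable in time $T$ if, and only if,
\begin{equation}\label{Tcan}
T\ge\max\big\{T_1+r,\ \ T_2-(r_2-r')^+,\ \ T_3\big\}.
\end{equation}
\item If $T\ge T_2$, the following properties of an initial state $\hat y^0$ are equivalent:
\begin{enumerate}[(a)]
\item $\inf_{\hat u}\|\hat y(T,\cdot)\|_{L^2}=0$;
\item $\hat y_1^0(x)=0$ for a.e.\ $x\in(0,1)$ such that $\phi_1(x)>T-r$;
\item the control $\hat u=0$ gives $\hat y(T,\cdot)=0$.
\end{enumerate}
\item The system \eqref{can} is approximately controllable in time $T$ if, and only if, $n=2$, $\ell_2=0$ and $T\ge T_1+T_2$.
\end{enumerate}
\end{theorem}

\subsection{The solution along the characteristics}

Following \cite{HO21b}, we write the final state as a convolution. Put $z_i(t,\theta)=\hat y_i(t,\phi_i^{-1}(\theta))$ for $\theta\in(0,T_i)$, and $z_i^0=z_i(0,\cdot)$. This change of variables is an isomorphism of the $L^2$ spaces. The equations become
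\[
\partial_tz_1-\partial_\theta z_1=0,\qquad\partial_tz_i+\partial_\theta z_i=g_i(\phi_i^{-1}(\theta))\,z_1(t,0)\quad(i\ge2).
\]
Let $T'=(T-T_1)^+$. We define the following functions, extended by zero outside the stated intervals:
\begin{align*}
v(\sigma)&=\hat u(T-T_1-\sigma),&&0<\sigma<T',\\
\alpha^0(\sigma)&=z_1^0(T-\sigma),&&T'<\sigma<T,\\
w_i(\theta)&=z_i^0(\theta-T),&&T<\theta<T_i .
\end{align*}
An interval $(p,q)$ with $p\ge q$ is understood to be empty. We have $z_1(T-\sigma,0)=(v+\alpha^0)(\sigma)$ for $0<\sigma<T$. Integration along the characteristics gives
\begin{align}
z_1(T,\theta)&=\begin{dcases}z_1^0(T+\theta)&\text{if }\theta<T_1-T,\\ \hat u(T-T_1+\theta)&\text{if }\theta>T_1-T,\end{dcases}\label{z1}\\
z_i(T,\cdot)&=\kappa_i*(v+\alpha^0)+w_i\quad\text{in }(0,T_i),\qquad i\ge2.\label{zi}
\end{align}
Formula \eqref{z1} involves $\hat u$ only on $(T',T)$, and \eqref{zi} involves it only on $(0,T')$. Hence, for any $T>0$, property (a) holds if, and only if,
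\begin{equation}\label{C1}
z_1^0=0\quad\text{a.e.\ in }(T,T_1)
\end{equation}
and there are $v_k\in L^2(0,T')$, extended by zero, such that
\begin{equation}\label{C2}
\kappa_i*v_k\longrightarrow-\kappa_i*\alpha^0-w_i\quad\text{in }L^2(0,T_i),\qquad2\le i\le n .
\end{equation}

\subsection{Proof of Theorem \ref{thmcan}}

We shall use repeatedly that $\kappa_i*\alpha$ vanishes in $(0,\ell_i+p)$ whenever $\alpha$ vanishes in $(0,p)$, $p\geq0$.

\medskip\noindent
\textbf{1) The key implication.}
Assume that \eqref{C2} holds and that all the $w_i$ vanish. Theorem \ref{stable}, with $\tau=T_i$ and $J=(T',r_i)$, shows that $\alpha^0=0$ in $(T',r_i)$ for each $i$. Thus
\begin{equation}\label{key}
\alpha^0=0\quad\text{a.e.\ in }(0,r).
\end{equation}
Conversely, \eqref{key} implies that $\kappa_i*\alpha^0=0$ in $(0,T_i)$ for all $i\geq2$.

\medskip\noindent
\textbf{2) Item (ii).}
If $T\ge T_2$, all the $w_i$ vanish and $r\le T$. Property (b) says that $z_1^0=0$ in $(T-r,T_1)$, which is the conjunction of \eqref{C1} and \eqref{key}. By step 1 and \eqref{z1}--\eqref{zi}, (a) implies (b) and (b) implies (c). Clearly (c) implies (a).

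\medskip\noindent
\textbf{3) Necessity in item (i).}
Assume approximate null controllability in time $T$. Take first $z_1^0=1$ and $z_i^0=0$ for $i\ge2$. Then \eqref{C1} gives $T\ge T_1$. Since $\alpha^0=1$ in $(T',T)$, step 1 gives $r\le T'$. Hence $T\ge T_1+r$.

Suppose now that $T<T_i$ for some $i\ge2$. We claim that
\begin{equation}\label{claim}
T\ge\ell_i,\qquad\text{and}\qquad T\ge\ell_i+r_j\quad\text{for all }j\ge2,\ j\ne i .
\end{equation}
Take $z_i^0=-1$ and all other components equal to zero, and put $\chi=\mathbf 1_{(T,T_i)}$. By \eqref{C2},
\[
\kappa_i*v_k\to\chi\ \text{ in }L^2(0,T_i),\qquad\kappa_j*v_k\to0\ \text{ in }L^2(0,T_j)\quad(j\ne i).
\]
Since $\kappa_i*v_k=0$ in $(0,\ell_i)$, we get $T\ge\ell_i$. Assume that $T<\ell_i+r_j$ for some $j\ne i$. Then $r_j>0$, so $\kappa_j\ne0$, and
\[
\tau:=\min\{T_i+\ell_j,\ T_j+\ell_i\}>T+\ell_j .
\]
Extend the measures by zero and consider, in $(0,\tau)$, the identity
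\[
\kappa_j*(\kappa_i*v_k)=\kappa_i*(\kappa_j*v_k).
\]
Its left side involves $\kappa_i*v_k$ only on $(0,T_i)$, and its right side involves $\kappa_j*v_k$ only on $(0,T_j)$. In the limit, $\kappa_j*\chi=0$ in $(0,\tau)$. Theorem \ref{stable} with $\alpha_k=0$ gives $\chi=0$ in $(0,\tau-\ell_j)$. This is false, because $\tau-\ell_j>T$. So \eqref{claim} holds.

For $i=2$, \eqref{claim} shows that in all cases
\[
T\ge\min\{T_2,\ \ell_2+r'\}=T_2-(r_2-r')^+ .
\]
Finally, $T<T_i$ and \eqref{claim} imply $r_j<r_i$ for $j\ne i$. If $n\ge3$ and $T<T_3$, this would apply to both $i=2$ and $i=3$, giving $r_3<r_2<r_3$. Hence $T\ge T_3$.

\medskip\noindent
\textbf{4) Sufficiency in item (i).}
Assume \eqref{Tcan}. For every initial state, \eqref{C1} and \eqref{key} hold because $T\ge T_1+r$, and $w_i=0$ for $i\ge3$. If $T\ge T_2$, then $v_k=0$ satisfies \eqref{C2}.

If $T<T_2$, the number $p=T-\ell_2$ satisfies $r'\le p<r_2\le T'$. Let $v\in L^2(p,r_2)$, extended by zero. Then $\kappa_i*v=0$ in $(0,T_i)$ for $i\ge3$, and $\kappa_2*v=0$ in $(0,T)$. If $\tilde\kappa$ is the translate of $\kappa_2$ by $-\ell_2$, then
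\[
(\kappa_2*v)(T+\theta)=\big(\tilde\kappa*v(p+\cdot)\big)(\theta),\qquad0<\theta<T_2-T=r_2-p .
\]
By Corollary \ref{dense}, these functions $\kappa_2*v$ are dense in $L^2(T,T_2)$. In particular they approximate $-w_2$, and \eqref{C2} follows.

\medskip\noindent
\textbf{5) Item (iii).}
Assume approximate controllability in time $T$. The states reached from zero satisfy $z_i(T,\cdot)=\kappa_i*v$, which vanishes in $(0,\ell_i)$. Hence $\ell_i=0$ for all $i\ge2$, and item (i) gives $T\ge T_1+T_2$. If $n\ge3$, these states also satisfy
\[
\kappa_3*z_2(T,\cdot)=\kappa_2*z_3(T,\cdot)\quad\text{in }(0,T_3).
\]
This relation defines a closed subspace, which is proper by Corollary \ref{dense}. So $n=2$.

Conversely, let $n=2$, $\ell_2=0$ and $T\ge T_1+T_2$. By \eqref{z1}, $z_1(T,\cdot)$ can be prescribed. Independently, $v$ is arbitrary on $(0,T_2)$. By Corollary \ref{dense}, the functions \eqref{zi} are then dense in $L^2(0,T_2)$.\qed

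\section{Proof of the main result}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal L$, $g_2$ and $f$ be given by Theorem \ref{back}. The isomorphism $\mathcal L$ maps the states attainable at time $T$ from $y^0$ for \eqref{syst} onto those attainable from $\mathcal Ly^0$ for \eqref{can}, with $n=2$ and $q_2=0$. The two systems thus have the same approximate controllability properties. By \eqref{ident},
\[
\ell_2=\psi(x_c),\qquad r=r_2=T_2-\psi(x_c).
\]
Condition \eqref{Tcan} becomes $T\ge\max\{T_1+T_2-\psi(x_c),\ \psi(x_c)\}$, which is \eqref{Tapp}. Also, $\ell_2=0$ if, and only if, $x_c=0$. This proves (i) and (iii).

Let $T\ge T_2$ and $y^0\in\mathcal A_T$. By Theorem \ref{thmcan} (ii), the control $\hat u=0$ brings $\mathcal Ly^0$ to zero at time $T$. By \eqref{uhat}, $\hat u=0$ corresponds to the feedback \eqref{feedback}. Hence $y^0\in\mathcal S_T(f)$, which proves (ii). The same theorem gives, for $T\geq T_2$,
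\[
\mathcal A_T=\big\{y^0\in H\ :\ (\mathcal Ly^0)_1(x)=0\ \text{ for a.e.\ }x\text{ with }\phi_1(x)>T-T_2+\psi(x_c)\big\}.
\]
This space has infinite codimension when $T<T_1+T_2-\psi(x_c)$.
\end{proof}

\section{Extensions and open problems}\label{sec:ext}

Consider now $n\ge2$ equations with one control and arbitrary reflection coefficients:
\begin{equation}\label{systn}
\begin{dcases}
\partial_ty+\operatorname{diag}(\lambda_1(x),\dots,\lambda_n(x))\,\partial_xy=M(x)y,\\
y_1(t,1)=u(t),\qquad y_i(t,0)=q_iy_1(t,0)\quad(2\le i\le n),\qquad y(0,x)=y^0(x).
\end{dcases}
\end{equation}
The speeds are Lipschitz and satisfy \eqref{speeds}, $M\in L^\infty(0,1)^{n\times n}$ and $q_i\in\R$. The backstepping method provides an isomorphism of $L^2(0,1)^n$ that transforms \eqref{systn} into \eqref{can}, for some $g_2,\dots,g_n\in L^\infty(0,1)$. The controls are related by \eqref{uhat} for some $f\in L^\infty(0,1)^n$. See \cite[Section 5]{HO21b}, \cite[Section 2.2]{HVDMK19} and \cite[Section 3]{HO22}. We define $\ell_i,r_i,r,r'$ from these $g_i$. The argument of Section \ref{sec:main} turns Theorem \ref{thmcan} into the following statement.

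\begin{theorem}\label{thmn}
The system \eqref{systn} is approximately null controllable in time $T$ if, and only if, \eqref{Tcan} holds. For every $T\ge T_2$ we have $\mathcal A_T=\mathcal N_T=\mathcal S_T(f)$. The system is approximately controllable in time $T$ if, and only if, $n=2$, $\ell_2=0$ and $T\ge T_1+T_2$.
\end{theorem}

With two controls, the identity $\mathcal A_T=\mathcal N_T$ can fail even when $T$ exceeds all the transport times and the coefficients are analytic.

\begin{proposition}\label{two}
For $1<T<2$, the system
\[
\begin{dcases}
\partial_ty_1-2\partial_xy_1=0,\qquad\partial_ty_2-\partial_xy_2=0,\qquad\partial_ty_3+\partial_xy_3=e^{-x^2}y_1,\\
y_1(t,1)=u_1(t),\qquad y_2(t,1)=u_2(t),\qquad y_3(t,0)=y_2(t,0),
\end{dcases}
\]
is approximately controllable in time $T$ in $L^2(0,1)^3$, but it is not null controllable in time $T$.
\end{proposition}

\begin{proof}
We have $y_1(t,x)=h_1(t+x/2)$ and $y_2(t,x)=h_2(t+x)$. The initial state fixes $h_1$ on $(0,1/2)$ and $h_2$ on $(0,1)$, and the controls determine the other values freely. Moreover,
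\[
y_3(T,x)=h_2(T-x)+\int_0^xe^{-\xi^2}h_1(T-x+3\xi/2)\,d\xi .
\]
The integral is a bounded function of $x$. For $x\in(T-1,1)$, the first term is $y_2^0(T-x)$. So no control gives $y_3(T,\cdot)=0$ if $y_2^0$ is essentially unbounded on $(T-1,1)$.

Now fix any initial state and any target. The values of $h_1,h_2$ beyond $T$ prescribe $y_1(T,\cdot)$ and $y_2(T,\cdot)$. Replacing $h_1(t)$ by $h_1(t)+v(T-t)$, with $v\in L^2(0,T-1)$, adds to $y_3(T,x)$ the quantity
\[
\frac23\int_0^{T-1}e^{-4(x-\sigma)^2/9}v(\sigma)\,d\sigma,\qquad x\in(T-1,1).
\]
These functions are dense in $L^2(T-1,1)$, by the usual argument for Gaussian translates. Indeed, if $\beta$ is orthogonal to all of them, the entire function $\sigma\mapsto\int_{T-1}^1\beta(x)e^{-4(x-\sigma)^2/9}dx$ vanishes on $(0,T-1)$, hence on $\R$. Taking Fourier transforms gives $\beta=0$. Once $v$ is chosen, the values of $h_2$ on $(1,T)$ prescribe $y_3(T,\cdot)$ on $(0,T-1)$ and leave the rest of the final state unchanged.
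\end{proof}

Two questions are not answered here. For $n\ge3$, the time \eqref{Tcan} is expressed through the backstepping coefficients $g_i$, like the null control time in \cite[Section 5]{HO21b}, and we give no formula directly in terms of $M$. For several controls, we do not know the minimal time for approximate null controllability. Proposition \ref{two} shows that Theorem \ref{thmn} does not carry over to that case.

\end{document}
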